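# Unsolvability of MINL Calculation for Extended Pattern Languages with a Bounded Number of Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The extended language of a pattern consists of the strings obtained by replacing its variables with possibly empty strings. MINL calculation for a class of patterns asks for a member whose language is minimal among those containing a given finite set. Shinohara solved it in polynomial time for regular patterns over at least three letters, and so obtained a consistent and conservative inference machine.

We show that this method breaks down completely for patterns with a bounded number of variables. There is an absolute constant C such that, over every alphabet of σ ≥ 3 letters and for every k ≥ 14σ + C, MINL for patterns with at most k variables is not computable. The same holds for patterns with at most k repeated variables. These classes have polynomial time membership tests and are inferrable from positive data, but no machine whose guesses are patterns infers them conservatively. On the other hand, MINL for patterns with at most k variables is computable when σ ≥ 2k + 2. Thus the number of variables at which it becomes unsolvable is of the order of the alphabet size.

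## 1. Introduction

A machine which learns from positive data receives no counterexample to a guess that is too general. The usual protection is to guess a minimal language containing the data. Angluin[1] introduced this calculation, MINL, and showed that it is computable for pattern languages with non-empty substitutions. Shinohara[14] allowed empty substitutions and computed MINL in polynomial time for regular patterns, in which no variable is repeated. His notion of polynomial time inference requires the machine to be consistent and conservative.

It is natural to ask how far this extends to repeated variables. For non-empty substitutions the question is one of running time, and Fernau et al.[5] relate it to the membership problem for many classes. Less is known for extended patterns. Every finite set has a minimal pattern [Jiang et al., 8], although some infinite sets have none [Freydenberger and Reidenbach, 7]. The class of all extended pattern languages is not inferrable over two, three or four letters [Reidenbach, 13]. A bound on the number of variables restores inferrability [Wright, 15] and puts membership in polynomial time. The classes with such a bound are therefore the obvious next candidates for Shinohara's method.

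In this paper we prove that, over σ ≥ 3 letters, the method fails for these classes once the bound reaches 14σ + C. No algorithm finds a minimal pattern of the class, and no conservative machine with patterns as guesses infers the class, however much time it takes. Angluin[2] separated inference from conservative inference by a family constructed for that purpose. Here the separation occurs for a standard class with its standard descriptions. We also prove that MINL for k variables is computable when σ ≥ 2k + 2, so the linear dependence on σ is necessary.

The closest earlier results concern inclusion. It is undecidable for pattern languages [Jiang et al., 9], even over a fixed alphabet [Freydenberger and Reidenbach, 6] and with a bounded number of variables [Bremer and Freydenberger, 3]. These results do not settle MINL, since they also hold for non-empty substitutions, where MINL is computable. We take from them the idea of detecting errors in an encoded computation by patterns. Iterated arithmetic maps are used in this way in [3]. We also use the marker technique of [9] and of Ohlebusch and Ukkonen[11], and Reidenbach's[12] observation that constants can move between the parses of equivalent patterns. Our contribution is a pair of patterns, one of which always has the smaller or equal language, such that any pattern for that language reveals a correct choice between them.

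## 2. Preliminaries

### 2.1. Patterns and Their Languages

Let Σ be a finite alphabet of constants, and let σ = card(Σ). A pattern is a string of constants and variables. A substitution is a possibly erasing homomorphism which fixes the constants. We write p ≤ q if p = f(q) for some substitution f, and put L(q) = {w ∈ Σ\* | w ≤ q}. The relation ≤ is decidable, and p ≤ q implies L(p) ⊆ L(q). A pattern p *covers* S if S ⊆ L(p).

Erasing all variables of p gives c(p), the unique shortest string of L(p). A *block* of p is a maximal non-empty factor consisting of constants. We consider three kinds of classes:

- V_k, the patterns with at most k distinct variables;
- R_k, the patterns in which at most k variables occur more than once;
- G_d, the patterns with at most d consecutive occurrences of variables.

Thus R_0 is the class of regular patterns, and G_1 contains their canonical forms. For fixed k, membership for R_k ⊇ V_k is decidable in polynomial time. One tries all factors of the input as values of the repeated variables and matches the remaining regular pattern.

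The next two lemmas are versions of known tools [9, 11].

**Lemma 1.** Let σ ≥ 3 and L(r) = L(p). Then c(r) = c(p), and constants which are adjacent in p are adjacent in r.

**Proof.** The shortest strings agree, so c(r) = c(p). Suppose two constants are adjacent in p but separated by variables in r. Choose a letter b different from both, and substitute it for every variable of r. The result is f(p) for some f. Counting letters shows that f maps every variable of p into b\*. Hence the letters other than b come from corresponding constants in the two patterns. Our two constants are then both adjacent and non-adjacent in the same string. □

**Lemma 2.** Let p and r be patterns, let N > |p| + |r|, and let B be a set of two letters. Suppose F maps each variable of p either to a letter outside B or to a *marked string*

e^N ē e^{n_1} ē e^{n_2} ē … e^{n_N} ē e^N.

Here {e, ē} = B, and the *filler* e may depend on the variable. The exponents n_j exceed 3N and are pairwise distinct over all variables.

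If F(p) = G(r), then each marked string F(x) has a factor μ_x, called its *marker*, with the following properties.

1) The occurrences of μ_x in F(p) are exactly one in each copy of F(x).

2) Each of them lies inside the image of a single occurrence of a variable of r.

**Proof.** The displayed runs e^{n_j} are the only maximal runs of a letter of B in F(p) which are longer than 3N. So each of the N factors ē e^{n_j} ē of F(x) satisfies 1).

There are fewer than N boundaries between images of consecutive symbols of r. Each boundary splits at most one occurrence of one such factor. Hence one of the N factors is never split. It is longer than a constant, so it satisfies 2). □

### 2.2. Inference from Positive Data

An inference machine reads an enumeration of a target language and outputs patterns. It *infers* a class if, on every enumeration of every language of the class, its guesses converge to a pattern for that language. It is *consistent* if each guess covers the data read so far. It is *conservative* if it abandons a guess only when the guess fails to cover the data.

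For a class 𝒞 of patterns, the problem MINL is as follows.

> Given a non-empty finite set S, find p ∈ 𝒞 covering S such that no q ∈ 𝒞 satisfies S ⊆ L(q) ⊊ L(p).

In the rest of this section and in Section 3, 𝒞 is one of V_k, R_k and G_d.

**Lemma 3.** From S one can compute a finite list of patterns of 𝒞 covering S such that every r ∈ 𝒞 covering S satisfies r′ ≤ r for some r′ in the list. In particular MINL always has an answer, provided some pattern of 𝒞 covers S.

**Proof.** Let m be the maximum length in S. A covering pattern has at most m constants. In G_d its length is therefore at most (d+1)m + d.

In V_k or R_k, first erase every variable occurring more than m times. Then, from each run of variables occurring only once, erase all but one. The result still covers S and has length at most 2(k+1)m + 1. So it suffices to list, up to renaming, the covering patterns of 𝒞 within these bounds. □

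**Lemma 4.** Every non-empty language L has a non-empty finite subset T such that every r ∈ 𝒞 which covers T also covers L.

**Proof.** Otherwise there are non-empty finite sets S_1 ⊆ S_2 ⊆ … with union L, and patterns r_m ∈ 𝒞 covering S_m but not L. The numbers of constants in the r_m are bounded. In G_d, one pattern then occurs infinitely often up to renaming. It covers L, which is a contradiction.

In V_k or R_k, call the repeated variables x_1, …, x_k. Pass to a subsequence in which the number of occurrences of each x_j is constant or tends to infinity. Erase the variables of the latter kind, and merge adjacent variables occurring only once. The resulting patterns have bounded length, so on a further subsequence they have a common language L′ ⊆ L(r_m).

Let w ∈ L. For large m we have w ∈ L(r_m), and each erased x_j occurs more than |w| times in r_m. Hence w ∈ L′. Thus L ⊆ L(r_m), again a contradiction. □

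**Theorem 1.** (For V_k, see [Wright, 15].) The class 𝒞 is inferrable from positive data.

**Proof.** Enumerate 𝒞 as r_1, r_2, …. After t inputs, consider those of r_1, …, r_t which cover the data. Output the first whose set of strings of length at most t is minimal among them under inclusion.

Once the data contain the set T of Lemma 4, all patterns considered cover the target. From then on, the first pattern for the target qualifies whenever it is considered. Each earlier pattern is eventually excluded by a missing string or a surplus string. □

## 3. Some Problems on MINL Calculation for Extended Pattern Languages

Lemma 3 reduces MINL to a choice from a finite list. The following observation locates the difficulty in making that choice.

**Proposition 1.** From a set S covered by some pattern of 𝒞, one can compute a membership test for a minimal language of 𝒞 containing S.

**Proof.** Fix an effective enumeration of Σ\*. Among the languages in the list of Lemma 3, take the one whose characteristic sequence is lexicographically least. It is minimal. Any finite prefix of its sequence can be found by comparing the finitely many candidates. □

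This procedure does not identify a pattern, because two candidates may agree for an arbitrarily long time. If one of them is known to be included in the other, we can still choose it safely. For unsolvability we need uncertainty about the direction of the inclusion.

**Example 1.** Let 0, 2 ∈ Σ and S = {2, 22}. Both z2 and 2z are answers of MINL. The sample does not determine on which side of the constant the variable stands. Here the strings 02 and 20 show at once that the two languages are incomparable.

We shall surround z2 and 2z with a context in which the difference between them is visible only when a computation halts. The outcome of the computation determines which language is smaller. We must also prevent an algorithm from avoiding the choice by using a third pattern. This is done in Section 4.3.

## 4. Construction of Two Patterns

Throughout this section 0, 1, 2 ∈ Σ.

### 4.1. Tests for Computations

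Fix a register machine with two halting states such that the sets of inputs leading to them are recursively inseparable [Minsky, 10]. Following Conway[4], give each state and each register its own prime. Encode a configuration as the prime of its state times the register primes raised to the register contents. Let M ≥ 4 be the product of all these primes.

A step multiplies the code m by a positive fraction determined by m mod M, whose denominator divides both m and M. Use the multiplier 1 if the state is halting, or if m is not divisible by exactly one state prime. We obtain a map

Φ(Ma + ρ) = α_ρ a + β_ρ  (a ≥ 0, 0 ≤ ρ < M)

with integers α_ρ ≥ 1 and β_ρ ≥ 0. It takes positive integers to positive integers.

The two halting states give disjoint sets E_0 and E_1 of residues, and Φ fixes all numbers with these residues. The sets

H_i = { n ≥ 1 | Φ^t(n) mod M ∈ E_i for some t }  (i = 0, 1)

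are disjoint and recursively inseparable. That is, no recursive set contains one of them and avoids the other. None of these objects depends on Σ.

Let z, u, v be variables. A *test* is a pair (T, γ), where T ∈ {z,u,v}⁺ and γ is a pattern over other variables. An assignment of constant strings to z, u, v *fires* the test if the value of T has a factor in L(γ).

Fix n ≥ 1 and i ∈ {0,1}. Put

\# = 001,  W = zzu zⁿ zzu v zzu.

The *tests of side i* are the following, where Y and Z are variables.

1) (zuv, b) for each b ∈ Σ − {0,1,2}, and (uv, 2).

2) (zzz, b1b′) for all b, b′ ∈ {0,1,2}, together with (zz, 02) and (zz, 000).

3) (zzuz, w) for w ∈ {000, 0011, 00100, 00101}.

4) (W, 0011) and (W, 00101).

5) For each residue ρ, with α = α_ρ and β = β_ρ, the tests (W, γ) where γ is one of

  # Y^M 0^ρ # Y^α 0^{β+3},

  # Y^M 0^ρ # Y^α 0^l #  (0 ≤ l < β),

  # Y^M Z^M 0^{M+ρ} # Y^α 0^l #  (0 ≤ l < α).

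6) (Wu, # Y^M 0^ρ #1) for each residue ρ ∉ E_i.

The number of tests is at most σ plus an absolute constant. The input n enters only through W.

**Lemma 5.**

1) If n ∉ H_i, every assignment with z ∉ 2\* fires a test of side i.

2) If n ∈ H_i, some assignment with z = 0, u = 1 and v ∈ {0,1}\* fires no test of side i.

**Proof.** 1) Suppose z ∉ 2\* and no test fires. By group 1, z is a string over {0,1,2}, and u and v are strings over {0,1}.

By group 2, z contains no 1, so it contains 0. It contains no 2, since otherwise zz would contain 02. As zz avoids 000, we get z = 0. Group 3 now shows that u begins with 1 and has no second letter.

By group 4, every 1 in W is preceded by 00. Hence the value of W is

\# 0^{m_0} # 0^{m_1} # … # 0^{m_t} #,  m_0 = n, t ≥ 1.  (1)

For j < t write m_j = Ma + ρ. We compare m_{j+1} with αa + β.

- If m_{j+1} > αa + β, the first pattern of group 5 matches with Y = 0^a. Note that the following # supplies two more zeros.
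- If αa ≤ m_{j+1} < αa + β, a pattern of the second kind matches.
- If m_{j+1} < αa, write m_{j+1} = αa′ + l with a′ < a and l < α. A pattern of the third kind matches with Y = 0^{a′} and Z = 0^{a−a′−1}.

Thus m_{j+1} = Φ(m_j) for all j < t. Group 6 gives m_t mod M ∈ E_i, so n ∈ H_i.

2) Put m_j = Φ^j(n), and let t ≥ 1 be least with m_t mod M ∈ E_i. The numbers m_1, …, m_t are distinct. Choose v so that W has the value (1). Clearly no test of groups 1 to 4 fires.

Suppose a string containing 1 had its fourth power in (1). Then three different pairs of consecutive 1's would be equally far apart, and three of m_0, …, m_t would coincide. Hence Y and Z take values in 0\* in any match of group 5. Such a match would give m_{j+1} ≠ Φ(m_j) for some j, which is false.

A match of group 6 must end at the only occurrence of 11 in Wu. Again Y ∈ 0\*, and we would get m_t mod M ∉ E_i. □

### 4.2. The Patterns

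We write ∗ for a variable which occurs nowhere else. Different occurrences of ∗ are different variables.

Let (T_1, γ_1), …, (T_s, γ_s) be the tests of one side. Rename variables so that different γ_j have none in common. Introduce variables h_j, y_j, x_j, and define the *segments*

A_j = ∗ γ_j y_j h_j T_j,

B_j = ∗ γ_j h_j T_j,

C_j = ∗ x_{j+1} x_j y_j ∗  (j < s),

C_s = x_s y_s ∗.

We do this for both sides. Only z, u and v are shared between the sides.

The segments work as follows. The variable h_j can absorb the value of T_j. If test j fires, then y_j can be erased, and this in turn allows x_j, …, x_1 to be erased.

Let x be the variable x_1 of side 0, and let x′ be that of side 1. Define the *central segments*

D_0 = ∗ x z 2 x′ ∗,  D_1 = ∗ x 2 z x′ ∗.

Let K = 0121212. The pattern p_i consists of D_i followed by all the segments A_j, B_j, C_j of both sides, in a fixed order, each preceded by K.

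The patterns p_0 and p_1 are computable from n, and they differ only in the order of two symbols. Each test contributes at most seven variables besides those of γ_j, and only groups 5 and 6 have variables in γ_j. Hence

p_0, p_1 ∈ V_{14σ+C}

for an absolute constant C.

Two occurrences of K cannot overlap. Consider a string f(p_i) in which the image of no segment contains 21212. The displayed copies of K are then its only occurrences. In any other parse of this string by p_0 or p_1, every segment must therefore have the same image as before.

**Theorem 2.** For i = 0, 1, we have L(p_i) ⊆ L(p_{1−i}) if and only if n ∉ H_i.

**Proof.** Let n ∉ H_i, and consider a constant string f(p_i). If f(z) ∈ 2\*, then f(p_i) = f(p_{1−i}).

Otherwise some test j of side i fires, by Lemma 5. Write f(T_j) = w g(γ_j) w′. We change f to f′ in three steps.

First, erase z, u and v. For every test of either side other than the chosen one, give its variable h the value f(hT). The segments A and B of these tests keep their images.

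Second, for the chosen test, use g on the variables of γ_j, erase y_j, and put f′(h_j) = w′. Give the leading variables of A_j and B_j the values f(∗ γ_j y_j h_j)w and f(∗ γ_j h_j)w, respectively. These two segments also keep their images.

Third, erase x_1, …, x_j on side i. In C_j the final ∗ absorbs f(x_j y_j). In C_l, for l < j, the initial ∗ absorbs f(x_{l+1} x_l). The other segments C are unaffected.

It remains to treat the central segment. If i = 0, then x and z have been erased, and we let the initial ∗ absorb f(xz). If i = 1, then z and x′ have been erased, and we let the final ∗ absorb f(zx′). In both cases f′(D_{1−i}) = f(D_i). Hence f′(p_{1−i}) = f(p_i).

Conversely, let n ∈ H_i. Let f assign z, u, v as in Lemma 5.2). On side i put f(x_j) = 10^j, and

f(h_j) = 2, f(y_j) = 22  if γ_j does not contain 2,

f(h_j) = 1, f(y_j) = 11  if γ_j contains 2.

Let f erase all other variables. The image of no segment contains 21212. So if f(p_i) = g(p_{1−i}), the equality holds segment by segment.

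Consider a test j of side i. The images of A_j and B_j are

c(γ_j) f(y_j h_j) f(T_j)  and  c(γ_j) f(h_j) f(T_j),

where f(T_j) ∈ {0,1}\*. We claim that the parse by g places γ_j exactly on the prefix c(γ_j) in both.

If γ_j contains 2, then γ_j is a constant string. All the 2's of either image lie in its prefix γ_j, and the claim follows.

If γ_j does not contain 2, the image of B_j contains exactly one 2. Every variable of γ_j is repeated in γ_j, so g(γ_j) contains no 2. In either segment it therefore lies inside c(γ_j) or inside f(T_j). The latter is impossible because the test does not fire. Since |g(γ_j)| ≥ |c(γ_j)|, the claim follows.

By the claim, g(y_j h_j T_j) = f(y_j h_j T_j) and g(h_j T_j) = f(h_j T_j). Hence g(y_j) = f(y_j).

The string f(y_s) occurs only once in f(C_s), so g(x_s) = f(x_s). For j < s, each of 10^{j+1} and f(y_j) occurs only once in

f(C_j) = 10^{j+1} 10^j f(y_j).

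Downward induction now gives g(x_j) = f(x_j) for all j. In particular g(x_1) = 10.

If i = 0, then g(D_1) contains 102, whereas f(D_0) = 1002. If i = 1, then g(D_0) contains 210, whereas f(D_1) = 2010. Both are contradictions, so f(p_i) ∉ L(p_{1−i}). □

### 4.3. Other Patterns for the Same Languages

The next theorem holds for every n and places no restriction on the number of variables of r.

**Theorem 3.** If a pattern r satisfies L(r) = L(p_0) or L(r) = L(p_1), then p_0 ≤ r or p_1 ≤ r.

**Proof.** The patterns p_0 and p_1 have the same blocks w_1, …, w_m. Write

p_i = π_0^i w_1 π_1^i … w_m π_m^i.

By Lemma 1,

r = τ_0 w_1 τ_1 … w_m τ_m,

where the τ_l are possibly empty strings of variables.

Choose N > |p_0| + |r|. Put F(z) = 2, and give all other variables of p_0 marked strings over {0,1}, as in Lemma 2. Use filler 0 for the variables, other than z, of the segments A and B of the tests (zzz, b1b′) with b1b′ ≠ 010. Use filler 1 for all the remaining variables. Within each segment A or B, all marked strings have the same filler.

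We have F(p_0) = F(p_1), so this string equals G(r) for some G. We determine where this parse places the blocks.

The image of no segment contains 21212. Hence the blocks K are in their displayed positions, and every other block stays within its own segment.

Let w be a block of a segment A or B with filler e. We claim that w occurs only once in the string formed by w and the images of the two adjoining runs of variables.

An occurrence overlapping the displayed one lies in e^N w e^N. Since w ∉ e\*, it must contain all the letters other than e in that string, and so it is the displayed occurrence.

In the image of an adjoining run of variables, a factor of length |w| either belongs to {e,2}\* or consists of one ē and otherwise of e's. If e = 0, then w = b1b′ ≠ 010, which has neither form. If e = 1, then w contains two 0's, or is 02, or is a letter outside {0,1,2}, or is 2. The first three possibilities have neither form. The last occurs only for the test (uv, 2), whose segments contain no other 2. This proves the claim.

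It follows that all blocks of the segment are in their displayed positions. Indeed, the first block placed too far to the left would contradict the claim, and so would the last block placed too far to the right.

The segments C have no blocks. The image of the central segment contains exactly two 2's, and they are adjacent. If r places its block on the second, the positions of all blocks agree with p_0. If it uses the first, they agree with p_1. So there is an i with

G(τ_l) = F(π_l^i)  for all l.

Take markers μ_y as in Lemma 2. For a factor w of our string, let δ(w) be obtained by reading w from left to right, writing y for each complete occurrence of μ_y and z for each letter 2. Then δ(F(π_l^i)) = π_l^i.

For each variable ξ of r put φ(ξ) = δ(G(ξ)). No marker is split between the images of two variables of r. Therefore

φ(τ_l) = δ(G(τ_l)) = π_l^i

for all l, and φ(r) = p_i. □

## 5. MINL Calculation for Patterns with a Bounded Number of Variables

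We first show that guessing too large a language cannot be avoided.

**Theorem 4.** Let σ ≥ 3 and k ≥ 14σ + C. No machine with arbitrary patterns as guesses has both of the following properties on every enumeration of every language L of V_k.

1) At least one guess has language L.

2) No guess has a language properly containing L.

**Proof.** Suppose there is such a machine. Given n, construct p_0 and p_1, and let L = L(p_0) ∩ L(p_1). Since H_0 and H_1 are disjoint, Theorem 2 shows that L is one of L(p_0) and L(p_1). It can be enumerated effectively from n.

Run the machine on this enumeration until it outputs a pattern r with p_0 ≤ r or p_1 ≤ r. The condition is decidable, and it is eventually met by 1) and Theorem 3. Let i(n) be the least i with p_i ≤ r. Then i(n) is a total computable function.

If n ∈ H_{i(n)}, Theorem 2 gives

L ⊊ L(p_{i(n)}) ⊆ L(r),

contrary to 2). Hence i(n) = 1 on H_0 and i(n) = 0 on H_1. This contradicts recursive inseparability. □

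**Theorem 5.** Let σ ≥ 3 and k ≥ 14σ + C, and let 𝒞 be V_k or R_k.

1) MINL for 𝒞 is not computable.

2) The class 𝒞 is inferrable from positive data, but no conservative machine with patterns as guesses infers it. This holds even if the guesses may lie outside 𝒞.

**Proof.** 1) Suppose MINL is computable, and let a machine output MINL(S) for the data S read so far. The target is a language of 𝒞 containing S, so no guess properly contains it. Once S includes the set of Lemma 4, every guess contains the target and hence equals it. This contradicts Theorem 4.

2) Inferrability is Theorem 1. A conservative machine never abandons a guess which properly contains the target. If it infers 𝒞, it therefore makes no such guess, contrary to Theorem 4. □

In particular these classes are not polynomial time inferrable in the sense of [14], with patterns as indices.

**Corollary 1.** For σ ≥ 3 and k ≥ 14σ + C, it is undecidable whether two patterns of V_k have the same language.

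**Proof.** A decision procedure would let us remove duplicate languages from the list of Lemma 3. The comparisons in the proof of Proposition 1 would then terminate and select an answer of MINL. □

Shinohara's proof of inferrability rests on the fact that only finitely many regular pattern languages contain a given string. Every class G_d has this property, by the length bound in Lemma 3. It does not save MINL, and here the bound is independent of the alphabet.

**Theorem 6.** There is an absolute constant d_0 such that both assertions of Theorem 5 hold for 𝒞 = G_d, for all σ ≥ 3 and d ≥ d_0.

**Proof.** The factor zⁿ in W is the only source of unboundedly long runs of variables in our patterns. Replace W by zzu v zzu. To specify the input, add on both sides the tests

(uW, 1#0^{n+3})  and  (uW, 1#0^l#)  (0 ≤ l < n).

In the proof of Lemma 5.1), these tests force m_0 = n, and t = 0 is now also allowed. In the proof of Lemma 5.2), all m_j are positive, so 1# occurs only at the beginning of uW and the new tests do not fire.

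Each new γ is a constant string over {0,1} with at least two 0's. Thus the proofs of Theorems 2 and 3 apply unchanged. The patterns p_0 and p_1 now lie in G_{d_0}, where d_0 depends only on Φ. The proofs of Theorems 4 and 5 then apply to G_d. □

We now show that the number of variables in Theorem 5 must grow linearly with the alphabet for V_k. Ohlebusch and Ukkonen[11] characterize inclusion by substitution for patterns with the same blocks, when two letters are absent from both patterns. The following theorem allows every letter to occur.

**Theorem 7.** Let σ ≥ 2k + 2, q ∈ V_k and c(p) = c(q). Then L(p) ⊆ L(q) implies p ≤ q.

**Proof.** The case where q has no variables is trivial. Let q have the variables ξ_1, …, ξ_κ, with 1 ≤ κ ≤ k. Write

p = π_0 a_1 π_1 … a_m π_m,  q = τ_0 a_1 τ_1 … a_m τ_m,

where the a_l are letters, and the π_l and τ_l are possibly empty strings of variables. The *neighbours* of an index l are the letters a_l and a_{l+1}, when they exist.

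Let B be a pair of letters. Give the variables of p marked strings over B, as in Lemma 2, and write F(p) = G(q). Let φ_B(ξ_j) be the sequence of variables whose markers occur in G(ξ_j). Lemma 2 gives

φ_B(τ_0 … τ_m) = π_0 … π_m.  (2)

By counting letters, G takes values in B\*. The constants outside B therefore occupy the same positions in the two parses. Consequently

φ_B(τ_l) = π_l  if l has no neighbour in B.  (3)

For each l, consider the linear equation

∑_j (number of occurrences of ξ_j in τ_l) · λ_j = |π_l|  (Q_l)

in the unknown λ ∈ ℚ^κ. Let λ_B be the vector of the lengths |φ_B(ξ_j)|. If some λ_B satisfies every Q_l, then (2) gives φ_B(q) = p, and we are done. Suppose none does.

Let U_0 be the solution set of the sum of all the equations Q_l. It is an affine space of dimension κ − 1, and by (2) it contains every λ_B.

Suppose that l_1, …, l_t have been chosen, where t ≤ κ. Let U_t be the set of points of U_0 satisfying Q_{l_1}, …, Q_{l_t}. These indices have at most 2t ≤ σ − 2 neighbours, so some pair B avoids all of them. By (3), λ_B ∈ U_t. Choose l_{t+1} such that λ_B violates Q_{l_{t+1}}.

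We obtain non-empty affine spaces U_0 ⊋ U_1 ⊋ … ⊋ U_κ. This is impossible, since U_0 has dimension κ − 1. □

**Theorem 8.** MINL for V_k is computable if σ ≥ 2k + 2. In this case V_k is inferrable consistently and conservatively, with patterns of V_k as guesses.

**Proof.** From the list of Lemma 3, keep the patterns with the largest number of constants. Among them choose a pattern p which is minimal in the preorder ≤.

Let q ∈ V_k satisfy S ⊆ L(q) ⊆ L(p), and take q′ ≤ q in the list. Then c(q′) ∈ L(p) and |c(q′)| ≤ |c(p)|, so c(q′) = c(p). Theorem 7 gives q′ ≤ p, and the choice of p gives p ≤ q′. Hence L(p) ⊆ L(q), and p is an answer of MINL.

Now use Angluin's procedure, which calls MINL on the first input and whenever the current guess misses an input. It is consistent and conservative. By Lemma 4, a call made sufficiently late returns a pattern for the target, so the guesses converge. The final guess covers the target and is minimal for a subset of it. Its language is therefore the target. □

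## 6. Concluding Remarks

Over σ ≥ 3 letters, MINL for extended patterns with at most k variables is computable for k ≤ σ/2 − 1 and is not computable for k ≥ 14σ + C. In the latter range membership is decidable in polynomial time and the class is inferrable. By Proposition 1, even a membership test for a minimal language can be computed. What cannot be found is a pattern for that language. This is what matters in applications such as Shinohara's data entry system, where the structure of the data is the desired output.

We have not settled MINL for the class of all extended patterns without any bound. Our reduction uses Lemma 4, whose proof requires a bound. Nor have we settled the binary alphabet, since Theorem 3 uses a third letter to recognize the variable z. We made no attempt to minimize the factor 14 or the constants C and d_0, and the algorithm of Theorem 8 is an exhaustive search.

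## REFERENCES

[1] Angluin, D. (1980), Finding Patterns Common to a Set of Strings, J. Comput. System Sci. 21, 46–62.

[2] Angluin, D. (1980), Inductive Inference of Formal Languages from Positive Data, Inform. Contr. 45, 117–135.

[3] Bremer, J. and Freydenberger, D.D. (2012), Inclusion Problems for Patterns with a Bounded Number of Variables, Inform. Comput. 220–221, 15–43.

[4] Conway, J.H. (1972), Unpredictable Iterations, in Proceedings, 1972 Number Theory Conference, University of Colorado, Boulder, pp. 49–52.

[5] Fernau, H., Manea, F., Mercaş, R. and Schmid, M.L. (2018), Revisiting Shinohara's Algorithm for Computing Descriptive Patterns, Theoret. Comput. Sci. 733, 44–54.

[6] Freydenberger, D.D. and Reidenbach, D. (2010), Bad News on Decision Problems for Patterns, Inform. Comput. 208, 83–96.

[7] Freydenberger, D.D. and Reidenbach, D. (2010), Existence and Nonexistence of Descriptive Patterns, Theoret. Comput. Sci. 411, 3274–3286.

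[8] Jiang, T., Kinber, E., Salomaa, A., Salomaa, K. and Yu, S. (1994), Pattern Languages with and without Erasing, Intern. J. Computer Math. 50, 147–163.

[9] Jiang, T., Salomaa, A., Salomaa, K. and Yu, S. (1995), Decision Problems for Patterns, J. Comput. System Sci. 50, 53–63.

[10] Minsky, M.L. (1967), Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, N.J.

[11] Ohlebusch, E. and Ukkonen, E. (1997), On the Equivalence Problem for E-Pattern Languages, Theoret. Comput. Sci. 186, 231–248.

[12] Reidenbach, D. (2007), An Examination of Ohlebusch and Ukkonen's Conjecture on the Equivalence Problem for E-Pattern Languages, J. Autom. Lang. Comb. 12, 407–426.

[13] Reidenbach, D. (2008), Discontinuities in Pattern Inference, Theoret. Comput. Sci. 397, 166–193.

[14] Shinohara, T. (1983), Polynomial Time Inference of Extended Regular Pattern Languages, RIMS Kôkyûroku 482, 115–128.

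[15] Wright, K. (1989), Identification of Unions of Languages Drawn from an Identifiable Class, in Proceedings, 2nd Annual Workshop on Computational Learning Theory, pp. 328–333.
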